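\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ared}{\mathit{ared}}
\newcommand{\pred}{\mathit{pred}}

\begin{document}

\title{On sharp conditions for the regularization of ill-posed nonlinear equations by trust-region methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gauss-Newton trust-region methods for ill-posed equations in Hilbert spaces under the tangential cone condition with any constant $\eta<1$. No lower bound is imposed on the linearized residual. We prove strong convergence and, with an arbitrarily small shift in the model, the regularizing property. The radius may be any function of the residual norm that satisfies a Dini condition, and the discrepancy parameter may be any $\tau>1/\sqrt{1-\eta^2}$, in place of the usual $\tau>(1+\eta)/(1-\eta)$. Counterexamples show that both thresholds are sharp.
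\end{abstract}

\section{Introduction}
An iterative method for an ill-posed equation needs two controls, one on the size of its steps and one on their number. In a trust-region method these are the radius and the stopping rule. This paper determines how far each of them can be relaxed.

Consider the equation
\begin{equation}\label{prob}
F(x)=y,
\end{equation}
where $X,Y$ are real Hilbert spaces, $U\subset X$ is open, and $F:U\to Y$ has a continuous Fr\'echet derivative $J$. The available data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$. Given $\tau>1$, the discrepancy principle returns the first iterate $x_{k_*}$ such that
\begin{equation}\label{disc}
\|F(x_{k_*})-y^\delta\|\le\tau\delta .
\end{equation}
The nonlinearity is usually restricted by the tangential cone condition
\begin{equation}\label{tcc}
\|F(x)-F(\tilde x)-J(x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|,
\end{equation}
or by its strong form
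\begin{equation}\label{stcc}
\|F(x)-F(\tilde x)-J(x)(x-\tilde x)\|\le c\|x-\tilde x\|\,\|F(x)-F(\tilde x)\|.
\end{equation}

Hanke's Levenberg-Marquardt and Newton-CG methods \cite{hanke,hankecg} reduce the linearized residual only to a fraction $q$ of the current residual. The corresponding inequality, called the $q$-condition, is a hypothesis in the trust-region analysis of Wang and Yuan \cite{wy}. Bellavia, Morini and Riccietti \cite{bmr} found a radius, proportional to the norm of the gradient, that enforces it. They obtained a regularizing method in $\mathbb R^n$ under \eqref{stcc}, with $k_*=O(\delta^{-2})$. Elliptical and large-scale variants followed in \cite{br,bdr}.

Concerning the stopping rule, the analysis of Landweber iteration in \cite{hns} requires $\eta<1/2$ and $\tau>2(1+\eta)/(1-2\eta)$. Hanke \cite{hanke14} showed that $\tau$ can be close to one if the nonlinearity is weak. For general $\eta<1$, the weakest requirement known to us is $\tau>(1+\eta)/(1-\eta)$. It is used for the range-relaxed Levenberg-Marquardt method of Leit\~ao, Margotti and Svaiter \cite{lms} and in the recent work of Gao, Lu and Tian \cite{glt}. Both methods need the value of $\eta$ to compute their steps.

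We improve the convergence and regularization theorems of \cite{bmr} in four respects. First, we work in Hilbert spaces under \eqref{tcc}, dispense with the $q$-condition, and allow the subproblem to be solved on a Krylov subspace of any dimension. The steps do not use $\eta$. Second, we require only
\begin{equation}\label{circle}
\eta^2+\tau^{-2}<1,
\end{equation}
and show that the method may never stop if $\eta^2+\tau^{-2}>1$. For $\eta=1/2$ the bound on $\tau$ falls from $3$ to $2/\sqrt3\approx1.155$. Third, we characterize the radii $\omega(\|F(x_k)-y^\delta\|)$ that guarantee convergence. The conditions
\[
\int_0^1\frac{\omega(t)}{t}\,dt<\infty\quad\text{under \eqref{tcc}},\qquad
\int_0^1\frac{\omega(t)}{t\log(1/\omega(t))}\,dt<\infty\quad\text{under \eqref{stcc}}
\]
are sufficient and, for concave $\omega$, necessary. The second refers to exact solution of the subproblem and $\omega\le1/2$. Fourth, under \eqref{stcc} the larger radii reduce the bound on $k_*$ from $O(\delta^{-2})$ to $O(|\log\delta|^{3/2+\epsilon})$. This comes close to the logarithmic bound known for Hanke's method.

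In \S\ref{sec:q} we recall the result of \cite{bmr}. The method is defined in \S\ref{sec:alg} and analyzed in \S\ref{sec:local}. The counterexamples are given in \S\ref{sec:sharp}.

\medskip\noindent{\bf Notations.} The dependence of the iterates $x_k$ on $\delta$ is not displayed. We write $r_k=F(x_k)-y^\delta$, $J_k=J(x_k)$, $B_k=J_k^*J_k$ and $g_k=J_k^*r_k$, and drop the index when a single iteration is considered. Convergence is always in norm.

\section{Regularizing trust-region method based on the $q$-condition}\label{sec:q}
In \cite{bmr} the trial step $p$ minimizes $\|r_k+J_kp\|$ subject to $\|p\|\le\Delta_k$. It is accepted if $\ared\ge\alpha\,\pred$, where $\alpha\in(0,1)$ and
\[
\ared=\tfrac12\|r_k\|^2-\tfrac12\|F(x_k+p)-y^\delta\|^2,\qquad
\pred=\tfrac12\|r_k\|^2-\tfrac12\|r_k+J_kp\|^2 .
\]
Otherwise the radius is multiplied by $\gamma\in(0,1)$. For a fixed $q\in(0,1)$, each iteration starts with
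\begin{equation}\label{oldrule}
C_{\min}\|g_k\|\le\Delta_k\le\min\Big\{C_{\max},\frac{1-q}{\|B_k\|}\Big\}\|g_k\|,
\end{equation}
where $C_{\min}>0$ is small enough for this choice to be possible. The upper bound implies the $q$-condition $\|r_k+J_kp\|\ge q\|r_k\|$. If the iterations are counted from the first one at which the hypotheses hold, the result can be stated as follows.

\begin{theorem}[{\cite[Theorems 4.1 and 4.2]{bmr}}]\label{old}
Let $X=Y=\mathbb R^n$ and $\|J(x)\|\le\kappa_J$ whenever $\|F(x)-y^\delta\|\le\|r_0\|$. Let \eqref{stcc} hold on the ball of radius $2\varrho$ about $x_0$, and let a solution $x^\dagger$ satisfy $\|x_0-x^\dagger\|<\varrho$ and
\[
c\|x_0-x^\dagger\|<q\quad\text{if }\delta=0,\qquad
c\|x_0-x^\dagger\|<\frac{q\tau-1}{1+\tau}\quad\text{if }\delta>0 .
\]
Then, until the method stops, the multipliers of the subproblems are positive and bounded and $\|x_k-x^\dagger\|$ decreases. If $\delta=0$, the iterates converge to a solution. If $\delta>0$, then $k_*$ is finite, and $x_{k_*}$ approaches a solution as $\delta\to0$.
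\end{theorem}

The proof makes every step reduce the error, and this is what ties $q$ to $\tau$ and to the nonlinearity. The experiments in \cite{bmr} use a different radius, a multiple of $\|r_k\|$, for which the $q$-condition can fail. Our analysis tolerates such failures. An accepted step that may increase the error must reduce the residual by a fixed factor, so there are only boundedly many such steps at each scale of the residual.

\section{A trust-region method without the $q$-condition}\label{sec:alg}
Fix a continuous nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ and a nondecreasing function $\sigma:(0,\infty)\to[0,\infty)$. Put $\omega_k=\omega(\|r_k\|)$ and $\sigma_k=\sigma(\|r_k\|)$. Let $K_n=\operatorname{span}\{g_k,B_kg_k,\dots,B_k^{n-1}g_k\}$ for finite $n\ge1$, and $K_\infty=X$. The subproblem is
\begin{equation}\label{TR}
\min\big\{\tfrac12\|r_k+J_kp\|^2+\tfrac12\sigma_k\|p\|^2:\ p\in K_n,\ \|p\|\le\Delta_k\big\}.
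\end{equation}
For finite $n$ this is the Lanczos approach of \cite{glrt}. For $n=\infty$ we call the step \emph{exact}. The shift $\sigma$ may vanish, except in the passage to the limit $\delta\to0$. There it must be positive, but it can be as small as we please.

\begin{center}\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 3.1: iteration $k$.}

Given $x_k$, $\alpha,\gamma\in(0,1)$, $C_{\min}>0$, $\tau>1$, $\delta\ge0$.
\begin{enumerate}
\item If $\|r_k\|\le\tau\delta$, set $k_*=k$ and stop.
\item Choose $\Delta_k\in[\min\{C_{\min}\|g_k\|,\omega_k\},\,\omega_k]$.
\item Choose $1\le n\le\infty$ and compute a solution $p_k$ of \eqref{TR}.
\item If $x_k+p_k\in U$ and $\ared\ge\alpha\,\pred$, set $x_{k+1}=x_k+p_k$. Otherwise replace $\Delta_k$ by $\gamma\Delta_k$ and return to Step 3.
\end{enumerate}}}\end{center}

The convex problem \eqref{TR} has a solution. A feasible $p$ solves it if and only if, for some $\lambda\ge\sigma_k$ with $(\lambda-\sigma_k)(\Delta_k-\|p\|)=0$,
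\begin{equation}\label{gal}
p\in K_n,\qquad (B_k+\lambda I)p+g_k\perp K_n .
\end{equation}
We denote the multiplier of the accepted step by $\lambda_k$. Testing \eqref{gal} with $p$ gives
\begin{equation}\label{pred}
2\,\pred=\|J_kp\|^2+2\lambda\|p\|^2 .
\end{equation}
We call $p$ \emph{admissible} at $(x_k,y^\delta)$ if it satisfies \eqref{gal} for some $n$ and some $\lambda\ge0$, has $\|p\|\le\omega_k$, and passes the test in Step 4. Accepted steps are admissible.

We first show that Krylov steps and exact steps have a common form.

\begin{lemma}\label{form}
Let $g\ne0$ and let $p$ satisfy \eqref{gal} with $\lambda\ge0$. If $n<\infty$ or $\lambda>0$, there are $t>0$ and $z\in Y$ such that
\[
p=-tJ^*(r+z),\qquad \|z\|\le\|Jp\| .
\]
For an exact step we can take $t=1/\lambda$ and $z=Jp$.
\end{lemma}
\begin{proof}
The exact case is a restatement of \eqref{gal}. If $n<\infty$, we may assume $n=\dim K_n$. Since $K_n$ lies in the range of $J^*$, the compression $T$ of $B$ to $K_n$ has positive eigenvalues $\xi_1,\dots,\xi_n$. The function
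\[
\phi(\xi)=\frac1{\xi+\lambda}\Big(1-\prod_{i=1}^n\frac{\xi_i-\xi}{\xi_i+\lambda}\Big)
\]
is a polynomial of degree $n-1$ with $\phi(\xi_i)=1/(\xi_i+\lambda)$. As $T^jg=B^jg$ for $j<n$, we have $p=-(T+\lambda I)^{-1}g=-\phi(B)g$.

Let $t=\phi(0)$. If $\lambda>0$, the product at $\xi=0$ lies in $(0,\xi_i/(\xi_i+\lambda)]$ for each $i$. If $\lambda=0$, then $t=\sum_i1/\xi_i$. In both cases $t>0$ and $\lambda\le1/t\le\lambda+\xi_i$. Write $\phi(\xi)=t(1+\xi\psi(\xi))$. Then
\[
(\xi_i+\lambda)\psi(\xi_i)=\frac{1/t-\lambda-\xi_i}{\xi_i}\in[-1,0].
\]
With $h=\psi(B)g=\psi(T)g$ we obtain $p=-tJ^*(r+Jh)$. Expansion in eigenvectors of $T$ gives $\|Jh\|^2=\ip{Th}{h}\le\ip{Tp}{p}=\|Jp\|^2$.
\end{proof}

Because of the test in Step 4 and the free choices in Steps 2 and 3, the iterates need not depend continuously on the data. The next lemma is a substitute for continuity.

\begin{lemma}\label{stab}
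Let $\bar x\in U$, $\bar y\in Y$ and $\bar g=J(\bar x)^*(F(\bar x)-\bar y)\ne0$.
\begin{itemize}
\item[(i)] There is $\epsilon>0$ such that, for all $(x_k,y^\delta)$ near $(\bar x,\bar y)$, Steps 2--4 end after finitely many trials with $\ared\ge\epsilon$.
\item[(ii)] Let $\sigma$ be positive. Let $p^i$ be steps accepted at $(x^i,y^i)\to(\bar x,\bar y)$, with all $x^i+p^i$ in a closed ball contained in $U$. Then a subsequence of $\{p^i\}$ converges to a step admissible at $(\bar x,\bar y)$, which is exact if all $p^i$ are.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Near $(\bar x,\bar y)$ we have $\|g\|\ge\|\bar g\|/2$, the quantity $\|B\|+\sigma_k$ is bounded, and $\omega_k$ is bounded away from zero. Comparison in \eqref{TR} with the best multiple of $-g$ gives
\begin{equation}\label{cauchy}
\pred\ge\tfrac12\|g\|\min\Big\{\Delta,\frac{\|g\|}{\|B\|+\sigma_k}\Big\}.
\end{equation}
Let $u=F(x+p)-F(x)-Jp$. Since $\|r+Jp\|\le\|r\|$,
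\begin{equation}\label{diff}
|\ared-\pred|\le\|u\|\big(\|r\|+\tfrac12\|u\|\big).
\end{equation}
By continuity of $J$, $\|u\|/\Delta\to0$ as $x\to\bar x$ and $\Delta\to0$. Hence, on a smaller neighbourhood, all trials with radius below a fixed positive number are accepted. The final radius is then bounded away from zero, and \eqref{cauchy} gives the claim.

(ii) The multipliers $\lambda^i$ are eventually at least $\sigma(\|F(\bar x)-\bar y\|/2)>0$. They are bounded, because $\|p^i\|\le\|g^i\|/\lambda^i$ and, by (i), no subsequence of $\{p^i\}$ tends to zero. So we may assume that $\lambda^i\to\lambda>0$, and that the indices $n^i$ either equal a finite $n$ or tend to $\infty$ (the value $\infty$ being allowed). Put $\bar B=J(\bar x)^*J(\bar x)$. Then $H^i=B^i+\lambda^iI$ tends to $H=\bar B+\lambda I$.

If $n^i=n$ and $\bar g,\dots,\bar B^{n-1}\bar g$ are linearly independent, then \eqref{gal} is an $n\times n$ linear system whose limit is nonsingular. Thus $p^i$ tends to the solution of \eqref{gal} at $(\bar x,\bar y)$.

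In the other cases, for each $\epsilon>0$ there is a polynomial $\phi$, of degree less than $n^i$ for large $i$, with $\|\phi(\bar B)\bar g+H^{-1}\bar g\|\le\epsilon$. Indeed, either the limiting Krylov space is invariant under $\bar B$, or $n^i\to\infty$ and the Weierstrass theorem applies. By \eqref{gal}, $p^i$ is at least as close to $-(H^i)^{-1}g^i$ as $\phi(B^i)g^i$ is, in the norm induced by $H^i$. These norms are uniformly equivalent to $\|\cdot\|$. Hence $p^i\to-H^{-1}\bar g$, which is an exact step.

The remaining requirements for admissibility pass to the limit by continuity of $\omega$, $F$ and $J$.
\end{proof}

\section{Local behaviour of the method}\label{sec:local}
The following two assumptions are in force throughout this section.

\begin{assumption}\label{A1}
The closed ball $D$ of radius $R$ about a solution $x^\dagger$ of \eqref{prob} lies in $U$. Condition \eqref{tcc} holds for all $x,\tilde x\in D$ with $\|x-\tilde x\|\le R$, and $\eta^2+\tau^{-2}<1$.
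\end{assumption}

\begin{assumption}\label{A2}
We have $\int_0^1\hat\omega(t)\,dt/t<\infty$ in one of the following two settings.
\begin{itemize}
\item[(A)] $\hat\omega=\omega$.
\item[(B)] $\omega\le1/2$ and $\hat\omega=\omega/\log(1/\omega)$. All steps are exact, and \eqref{stcc} holds on a ball in $U$ with centre $x^\dagger$ and radius $R'>R$.
\end{itemize}
\end{assumption}

For exact data $\tau$ does not affect the algorithm, so every $\eta<1$ is allowed. In both settings $\hat\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$; we put $\omega(0)=0$. Define the constants
\[
\beta=\big(\sqrt{1-\tau^{-2}}-\eta\big)(1-\tau^{-1}),\qquad\theta=\beta/10,\qquad\nu=\sqrt{1-\alpha\theta^2},
\]
all of which lie in $(0,1)$.

The threshold \eqref{circle} has a geometric meaning. The angle between $F(x)-y$ and $J(x)(x-x^\dagger)$ is at most $\arcsin\eta$. Before stopping, the angle between $F(x)-y$ and $F(x)-y^\delta$ is at most $\arcsin(1/\tau)$. Condition \eqref{circle} says that the sum of these bounds is less than $\pi/2$. Part (i) below quantifies this. A related estimate, derived by squaring \eqref{tcc}, was used with an a priori stopping rule by Kindermann \cite[Lemma 2.7]{kin}.

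\begin{lemma}\label{angle}
{\rm(i)} Let $x,\bar x\in D$, $F(\bar x)=y$, $e=x-\bar x$ and $r=F(x)-y^\delta$. If $\|e\|\le R$ and $\|r\|\ge\tau\delta$, then
\[
\ip{r}{J(x)e}\ge\beta\|r\|^2,\qquad\|J(x)e\|\le4\|r\| .
\]
In particular, $J(x)^*r\ne0$ if $r\ne0$.

{\rm(ii)} For all $x,\tilde x\in D$ we have $\|J(x)(x-\tilde x)\|\le\kappa\|F(x)-F(\tilde x)\|$, where $\kappa=4/(1-\eta)$.
\end{lemma}
\begin{proof}
(i) Let $d=F(x)-y$. Squaring $\|r-d\|\le\|r\|/\tau$ gives
\[
2\ip rd\ge(1-\tau^{-2})\|r\|^2+\|d\|^2\ge2\sqrt{1-\tau^{-2}}\,\|r\|\|d\| .
\]
Both claims now follow from $\|J(x)e-d\|\le\eta\|d\|$ and $(1-\tau^{-1})\|r\|\le\|d\|\le2\|r\|$.

(ii) Let $z=(x+\tilde x)/2$ and $u=J(z)(x-z)$. Each of the vectors $a=F(x)-F(z)$ and $a=F(z)-F(\tilde x)$ satisfies $\|a-u\|\le\eta\|a\|$. Hence $2\ip au\ge\|u\|^2$ and $(1-\eta)\|a\|\le\|u\|$. Adding the two inner products gives $\|u\|\le\|F(x)-F(\tilde x)\|$. Finally,
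\[
\|J(x)(x-\tilde x)\|=2\|J(x)(x-z)\|\le4\|F(x)-F(z)\|\le\kappa\|u\|.\qedhere
\]
\end{proof}

We call a finite or infinite sequence $\{x_k\}$ in $D$ \emph{admissible} if each step $p_k=x_{k+1}-x_k$ is admissible, is exact in setting (B), and starts from a point with $\|r_k\|>\tau\delta$. Its residual norms are nonincreasing. A step is \emph{short} if $\|J_kp_k\|\le\theta\|r_k\|$, and \emph{long} otherwise. This distinction is used only in the analysis.

\begin{lemma}\label{dich}
Let $x_k\in D$ and $\|r_k\|>\tau\delta$, let $p_k$ be admissible, and let $x_{k+1}=x_k+p_k$. If $p_k$ is long, then $\|r_{k+1}\|\le\nu\|r_k\|$. If $p_k$ is short, it has the form given in Lemma \ref{form}, with some $t_k>0$, and
\begin{equation}\label{fejer}
\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2\ge\beta t_k\|r_k\|^2
\end{equation}
for every solution $\bar x\in D$ with $\|x_k-\bar x\|\le R$.
\end{lemma}
\begin{proof}
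For a long step, \eqref{pred} gives $\|r_k\|^2-\|r_{k+1}\|^2\ge\alpha\theta^2\|r_k\|^2$. For a short step let $e=x_k-\bar x$. By Lemma \ref{angle}, $\ip{r+Jp}{Je}\ge(\beta-4\theta)\|r\|^2>0$. Thus $Bp+g\ne0$, which excludes the case $n=\infty$, $\lambda=0$. Lemmas \ref{form} and \ref{angle} now yield
\[
\|e\|^2-\|e+p\|^2=t\ip{r+z}{2Je+Jp}\ge t(2\beta-9\theta-\theta^2)\|r\|^2\ge\beta t\|r\|^2.\qedhere
\]
\end{proof}

The following estimate replaces the monotonicity of the error. Short steps are treated by the argument of \cite{hns}. Summable perturbations of that argument are a familiar device; in \cite{glt} they are imposed through a prescribed sequence of bounds. Here summability comes from the decrease of the residual. In setting (B) the lengths of the long steps are not shown to be summable, and part of their effect is charged to the short steps that follow them.

\begin{lemma}\label{key}
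There are $c_0,C_0>0$, depending only on $\eta,\tau,\alpha,R$ and, in setting (B), on $c$, with the following property. Put
\[
\Lambda(t)=C_0\Big(\omega(t)+\int_0^t\hat\omega(s)\frac{ds}s\Big).
\]
If $x_k,\dots,x_m$ is admissible and stays within distance $R$ of a solution $\bar x\in D$, then
\begin{align}
\|x_m-\bar x\|^2+c_0\|x_m-x_k\|^2&\le\|x_k-\bar x\|^2+\Lambda(\|r_k\|),\label{quasi}\\
\beta\sum_{j\ \mathrm{short}}t_j\|r_j\|^2&\le2R^2+\Lambda(\|r_k\|).\label{energy}
\end{align}
If no step is long, $\Lambda$ can be replaced by zero. In setting (A), $C_0$ is proportional to $R$.
\end{lemma}
\begin{proof}
Sums over short or long steps refer to $k\le j<m$. Let $e_j=x_j-\bar x$ and
\[
s_j=\max_{j\le i\le m}|\ip{p_j}{e_i}|,\qquad
E=\sum_{j\ \mathrm{short}}\big(\|e_j\|^2-\|e_{j+1}\|^2\big),\qquad S=\sum_{j\ \mathrm{long}}s_j .
\]
Clearly $s_j\le R\omega_j$. For $j\le i\le m$, Lemma \ref{angle} gives
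\begin{equation}\label{cross}
\|J_je_i\|\le\|J_je_j\|+\kappa\|r_i-r_j\|\le M\|r_j\|,\qquad M=4+2\kappa .
\end{equation}
So $s_j\le2Mt_j\|r_j\|^2$ for a short step. By \eqref{fejer}, $\sum_{j\ \mathrm{short}}s_j\le C_1E$ with $C_1=2M/\beta$. Moreover, for $k\le i\le i'\le m$,
\begin{equation}\label{dist}
\|x_{i'}-x_i\|^2=\sum_{j=i}^{i'-1}\ip{p_j}{2e_{i'}-e_j-e_{j+1}}\le4\sum_{j=i}^{i'-1}s_j .
\end{equation}
Write $\Lambda=\Lambda(\|r_k\|)$. It suffices to prove that
\begin{equation}\label{claim}
4S\le E+\Lambda .
\end{equation}
Indeed, $\|e_{j+1}\|^2-\|e_j\|^2=\ip{p_j}{e_j+e_{j+1}}\le2s_j$, so \eqref{dist} and \eqref{claim} imply
\[
\|e_k\|^2-\|e_m\|^2\ge E-2S\ge\tfrac12(E-\Lambda),\qquad\|x_m-x_k\|^2\le(4C_1+1)E+\Lambda .
\]
These give \eqref{quasi} with $c_0=1/(8C_1+2)$, and \eqref{energy} by \eqref{fejer}. If no step is long, \eqref{claim} holds with $\Lambda=0$.

By Lemma \ref{dich} and the monotonicity of $\hat\omega$,
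\begin{equation}\label{longsum}
\sum_{j\ \mathrm{long}}\hat\omega(\|r_j\|)\le\sum_{i\ge0}\hat\omega(\nu^i\|r_k\|)\le2\omega_k+\frac1{\log(1/\nu)}\int_0^{\|r_k\|}\hat\omega(s)\frac{ds}s .
\end{equation}
In setting (A) this proves \eqref{claim}, since $s_j\le R\omega_j$.

In setting (B) the last long step contributes at most $R\omega_k$ to $S$. We divide the other long steps into two groups according to $a_j=\|r_{j+1}\|/\|r_j\|$.

\emph{Steps with $a_j\le\omega_j^{1/4}$.} Let $j<i$ be consecutive indices of this group. If $\omega_i>\omega_j/2$, then $\omega_i\ge\omega_j^2$ and
\[
\int_{\|r_i\|}^{\|r_j\|}\hat\omega(s)\frac{ds}s\ge\frac{\omega_i}{\log(1/\omega_i)}\cdot\frac{\log(1/\omega_j)}4\ge\frac{\omega_i}8 .
\]
So in any case $\omega_i$ is at most $\omega_j/2$ plus eight times this integral. Summation over the group gives
\begin{equation}\label{group1}
\sum s_j\le R\sum\omega_j\le2R\omega_k+16R\int_0^{\|r_k\|}\hat\omega(s)\frac{ds}s .
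\end{equation}

\emph{Steps with $a_j>\omega_j^{1/4}$.} Let $i$ be the first long index after $j$, and put $L_j=\|x_i-x_{j+1}\|$ and $d=L_j+2\omega_j$. The mutual distances of $x_j,x_{j+1},x_{i+1}$ are at most $d$. We show that
\begin{equation}\label{charge}
s_j\le\frac{\max\{8cR,2M\}}{1-\nu}\cdot\frac{\omega_jd}{a_j}.
\end{equation}
If $8cd\ge(1-\nu)a_j$, this follows from $s_j\le R\omega_j$. Otherwise let $v=r_j+J_jp_j$ and $v'=r_j+J_j(x_{i+1}-x_j)$. By \eqref{stcc}, both $\|v-r_{j+1}\|$ and $\|v'-r_{i+1}\|$ are at most $2cd\|r_j\|$. Since $\|r_{i+1}\|\le\nu\|r_{j+1}\|$,
\[
\|v\|-\|v'\|\ge\big((1-\nu)a_j-4cd\big)\|r_j\|\ge\tfrac12(1-\nu)a_j\|r_j\|>0 .
\]
The step is exact, so $\lambda_jp_j=-J_j^*v$, and therefore
\[
\lambda_j\omega_jd\ge\lambda_j\ip{p_j}{x_{i+1}-x_{j+1}}=\ip v{v-v'}\ge\tfrac12(1-\nu)a_j\|v\|\|r_j\|>0 .
\]
By \eqref{cross}, $s_j\le M\|v\|\|r_j\|/\lambda_j$, and \eqref{charge} follows.

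From \eqref{charge}, $a_j>\omega_j^{1/4}$ and Young's inequality we get
\[
s_j\le\frac{L_j^2}{16C_1}+C_2\,\omega_j^{3/2},
\]
with $C_2$ depending only on $\eta,\tau,\alpha,R,c$. The numbers $L_j$ belong to disjoint stretches of short steps, so $\sum L_j^2\le4C_1E$ by \eqref{dist}. Also $\omega^{3/2}\le\hat\omega$, because $\sqrt u\log(1/u)<1$ on $(0,1)$. Hence this group contributes to $S$ at most $E/4$ plus $C_2$ times the bound \eqref{longsum}. Together with \eqref{group1} this proves \eqref{claim}.
\end{proof}

Note that $\Lambda(t)\to0$ as $t\to0$. For a solution $\bar x\in D$ we set
\[
R_k(\bar x)=\big(\|x_k-\bar x\|^2+\Lambda(\|r_k\|)\big)^{1/2}+\omega_k .
\]

\begin{lemma}\label{trap}
\begin{itemize}
\item[(i)] Every infinite admissible sequence converges.
\item[(ii)] If an admissible sequence has $R_k(\bar x)\le R$, then $\|x_m-\bar x\|\le R_k(\bar x)$ for all $m\ge k$.
\item[(iii)] If $R_0(x^\dagger)\le R$, the iterates of Algorithm 3.1 are well defined and remain in $D$.
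\end{itemize}
\end{lemma}
\begin{proof}
(i) Either the steps are eventually all short, or $\|r_k\|\to0$. In both cases Lemma \ref{key} gives numbers $\epsilon_k\to0$ such that
\[
\|x_m-x^\dagger\|^2+c_0\|x_m-x_k\|^2\le\|x_k-x^\dagger\|^2+\epsilon_k,\qquad m\ge k.
\]
It follows first that $\|x_k-x^\dagger\|$ converges, and then that $\{x_k\}$ is a Cauchy sequence.

(ii) If the bound holds up to index $m$, then \eqref{quasi} applies and $\|x_{m+1}-\bar x\|\le\|x_m-\bar x\|+\omega_k\le R_k(\bar x)$.

(iii) If $x_m\in D$ and $\|r_m\|>\tau\delta$, then $x_{m+1}$ exists by Lemmas \ref{angle}(i) and \ref{stab}(i). The induction in (ii), with $\bar x=x^\dagger$, shows that it lies in $D$.
\end{proof}

Unless the method stops at once, $\|r_0\|\le\frac\tau{\tau-1}\|F(x_0)-y\|$. Hence there is a neighbourhood of $x^\dagger$, independent of $\delta$, from which all runs remain in $D$. If \eqref{tcc} holds on all of $X$, then in setting (A) any $x_0$ is allowed: $R_0(x^\dagger)=O(\sqrt R)$, so it suffices to take $R$ large. In this case the next two theorems are global. We begin with exact data.

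\begin{theorem}\label{exact}
Let Assumptions \ref{A1} and \ref{A2} hold and $\delta=0$. Every run of Algorithm 3.1 that remains in $D$, in particular every run with $R_0(x^\dagger)\le R$, either stops at a solution of \eqref{prob} or converges to one.
\end{theorem}
\begin{proof}
By Lemmas \ref{angle}(i) and \ref{stab}(i), a run in $D$ can end only at Step 1. An infinite run converges to some $\bar x\in D$ by Lemma \ref{trap}. If $F(\bar x)\ne y$, then $J(\bar x)^*(F(\bar x)-y)\ne0$ by Lemma \ref{angle}(i). By Lemma \ref{stab}(i), all late iterations then reduce $\|r_k\|^2$ by a fixed positive amount, which is impossible.
\end{proof}

For noisy data we extract a noise-free sequence from the noisy runs, as is done in \cite[Theorem 3.9]{lms}.

\begin{theorem}\label{noisy}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider runs of Algorithm 3.1 that remain in $D$, as they do if $R_0(x^\dagger)\le R$.
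\begin{itemize}
\item[(i)] If $\delta>0$, then $k_*$ is finite. The error $\|x_k-x^\dagger\|$ decreases at all but $O(1+|\log\delta|)$ iterations.
\item[(ii)] Let $\sigma$ be positive. Take any sequence of runs with data $y^i$, noise levels $0<\delta_i\to0$ and convergent initial guesses. Then every subsequence of their final iterates has a subsequence converging to a solution of \eqref{prob}. If $J(x^\dagger)$ is injective, the final iterates converge to $x^\dagger$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) An infinite run would converge to some $\bar x\in D$ with $\|F(\bar x)-y^\delta\|\ge\tau\delta>0$. This leads to the same contradiction as in Theorem \ref{exact}. By Lemma \ref{dich}, short steps reduce the error and, if $k_*>0$, the number of long steps is at most
\begin{equation}\label{nlong}
1+\frac{\log(\|r_0\|/(\tau\delta))}{\log(1/\nu)} .
\end{equation}

(ii) Denote the runs by $x^i_k$, $0\le k\le k_i$. Suppose that, along a subsequence, $k\le k_i$ and $x^i_k\to x_k$; this is true for $k=0$. If $F(x_k)=y$, we put $\bar x=x_k$ and end the construction. Otherwise $k<k_i$ for large $i$. By Lemmas \ref{angle}(i) and \ref{stab}(ii), a further subsequence satisfies $x^i_{k+1}\to x_{k+1}\in D$, with $x_{k+1}-x_k$ admissible at $(x_k,y)$.

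If the construction never ends, we pass to a diagonal subsequence. The sequence $\{x_k\}$ is admissible for exact data, so it converges to some $\bar x\in D$. Assume that $F(\bar x)\ne y$, and take $\epsilon$ from Lemma \ref{stab}(i) at $(\bar x,y)$. For every large $k$, the $k$th step of run $i$ has $\ared\ge\epsilon$ when $i$ is large. In the limit, $\|F(x_k)-y\|^2-\|F(x_{k+1})-y\|^2\ge2\epsilon$ for all large $k$, which is impossible. Thus $F(\bar x)=y$.

In either case, given $\epsilon'\in(0,R]$, we can fix $k$ such that, for all large $i$ in the subsequence, $k\le k_i$ and run $i$ has $R_k(\bar x)\le\epsilon'$. By Lemma \ref{trap}(ii), $\|x^i_{k_i}-\bar x\|\le\epsilon'$. This proves the first claim. By \eqref{tcc}, every solution $\bar x\in D$ satisfies $J(x^\dagger)(x^\dagger-\bar x)=0$, which gives the second.
\end{proof}

Let us compare these results with Theorem \ref{old}. If $\|J_k\|\le\kappa_J$, rule \eqref{oldrule} is an instance of Step 2 with $\omega(t)=C_{\max}\kappa_Jt$. Its trial steps satisfy $\|g\|\le(\|B\|+\lambda)\|p\|$, and hence $\lambda\ge q\|B\|$. By Lemma \ref{angle}(i), $\|B\|\ge\beta^2\|r\|^2/R^2$. So the positive shift $\sigma(t)=q\beta^2t^2/R^2$ changes no step, and Theorems \ref{exact} and \ref{noisy} apply to the unmodified method of \cite{bmr}, for every $q\in(0,1)$.

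Under the hypotheses of Theorem \ref{old}, take $R=\|x_0-x^\dagger\|$ and $\eta=cR$. The iterates remain in $D$. We have $\eta<1$ and, for noisy data, $\eta<(\tau-1)/(\tau+1)$, so Assumption \ref{A1} holds. The situation of Theorem \ref{old} is therefore a special case of ours.

Rule \eqref{oldrule} also gives $\|Jp\|\le(1-q)\|r\|$. For $q\ge1-\theta$ all steps are short, so the error decreases monotonically from every $x_0\in D$. With $\tau=1.5$, the value used in \cite{bmr}, Theorem \ref{old} needs $c\|x_0-x^\dagger\|<0.2$ however close $q$ is to one. This bound now becomes $\sqrt5/3\approx0.745$.

We end the section with the gain obtained from larger radii.

\begin{theorem}\label{cost}
Let Assumptions \ref{A1} and \ref{A2}(B) hold, let $\sigma(t)\le Lt^2$ for some $L>0$, and choose $\Delta_k=\omega_k$ in Step 2. For a run in $D$ with $\|r_0\|>\tau\delta>0$, the total number of trial steps is at most
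\[
C\bigg(1+\log\frac{\|r_0\|}{\tau\delta}+\Big(\int_{\tau\delta}^{\|r_0\|}\frac{dt}{t\,\omega(t)^2}\Big)^{1/2}\bigg),
\]
where $C$ depends only on $\eta,\tau,\alpha,\gamma,c,R,R',L$ and an upper bound for $\Lambda(\|r_0\|)$. For $\omega(t)=\frac12(\log(\mathrm e+1/t))^{-s}$ with $s>1$, this is $O(|\log\delta|^{s+1/2})$.
\end{theorem}
\begin{proof}
Consider a trial with $\Delta\le\min\{R'-R,\ 1/(2c),\ R\beta/(16+LR^2)\}$. The step $-\xi(x_k-x^\dagger)$, with $\xi=\Delta/R$, is feasible in \eqref{TR}. By Lemma \ref{angle}(i),
\[
\pred\ge\Big(\xi\beta-\frac{\xi^2}2(16+LR^2)\Big)\|r\|^2\ge\frac{\beta\Delta}{2R}\|r\|^2 .
\]
By \eqref{stcc} and \eqref{pred}, the remainder in \eqref{diff} satisfies
\[
\|u\|\le2c\Delta\|Jp\|\le2c\Delta\sqrt{2\,\pred}\le\|r\| .
\]
Thus $|\ared/\pred-1|\le6c\sqrt{R\Delta/\beta}$, and all radii below a fixed constant are accepted. Since $\omega\le1/2$, the number of trials per iteration is bounded, and the final radius is at least $c_1\omega_k$ for a constant $c_1>0$.

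The long steps are counted by \eqref{nlong}. For short steps put $b_k=\|r_k\|^2/\lambda_k$; the sum of these numbers is bounded by \eqref{energy}. If $\lambda_k=\sigma_k$, then $b_k\ge1/L$, so there are boundedly many such short steps. The other short steps have $\|p_k\|\ge c_1\omega_k$, and by \eqref{pred}
\[
I_k:=\int_{\|r_{k+1}\|}^{\|r_k\|}\frac{dt}{t\,\omega(t)^2}\ge\frac1{\omega_k^2}\log\frac{\|r_k\|}{\|r_{k+1}\|}\ge\frac{\ared}{\omega_k^2\|r_k\|^2}\ge\frac{\alpha c_1^2}{b_k}.
\]
Let $N$ be the number of these steps with $k<k_*-1$. Summing over them gives $Nc_1\sqrt\alpha\le\sum\sqrt{b_kI_k}\le(\sum b_k)^{1/2}(\sum I_k)^{1/2}$, and the bound follows.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}
In this section we test the conditions on $\tau$, $\omega$ and $\sigma$ in turn. Each example is a single operator on an infinite-dimensional space. The failure occurs for initial guesses arbitrarily close to the solution and for arbitrarily small noise.

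\begin{theorem}\label{sharptau}
Let $0<\eta<1<\tau$ and $\eta^2+\tau^{-2}>1$. There are a continuously differentiable $F$ satisfying \eqref{tcc} on all of $X$, data $y=F(x^\dagger)$, and data $y^n$ with noise levels $\delta_n\to0$, with the following property. For each $x_0$ in a dense subset of $X$ and all large $n$, no run of Algorithm 3.1 ever satisfies \eqref{disc}.
\end{theorem}
\begin{proof}
Let $b=\eta/\sqrt{1-\eta^2}$, $h(s)=\int_0^s\min\{|u|,1\}^{1/3}du$ and $\Gamma(s)=(s,bh(s))\in\mathbb R^2$. For $s\ne\tilde s$ let $a=\max\{|s|,|\tilde s|\}$, and let $\mu\le1$ be the mean of $h'$ between $s$ and $\tilde s$. We have $h'(u)\ge h'(a)(|u|/a)^{1/3}$ for $|u|\le a$. The mean of $(|u|/a)^{1/3}$ is at least $3/4$ if $s\tilde s\ge0$. Otherwise it equals $\frac34(1+w^{4/3})/(1+w)$ for some $w\in(0,1]$, which by convexity is at least $\frac342^{-1/3}>\frac12$. Therefore $0\le h'(s)\le h'(a)\le2\mu$, and
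\begin{align*}
\|\Gamma(s)-\Gamma(\tilde s)-\Gamma'(s)(s-\tilde s)\|&\le b\mu|s-\tilde s|\\
&=\frac{b\mu}{\sqrt{1+b^2\mu^2}}\|\Gamma(s)-\Gamma(\tilde s)\|\le\eta\|\Gamma(s)-\Gamma(\tilde s)\| .
\end{align*}
Let $X=\ell^2$ and $Y=\ell^2(\mathbb N;\mathbb R^2)$. For $x=(\xi_n)$ define $F(x)=(4^{-n}\Gamma(2^n\xi_n))_n$. The derivative is diagonal with blocks $2^{-n}\Gamma'(2^n\xi_n)$, and it is continuous because $\Gamma'$ is bounded and continuous. Summing squares gives \eqref{tcc}.

Since $\tau<\sqrt{1+b^2}$ and $h(s)/s\to1$ as $s\to\infty$, we can fix $s_0>0$ such that $v=bh(s_0)/s_0$ satisfies $\sqrt{1+v^2}>\tau$. Let $x^\dagger=(2^{-n}s_0)_n$. The $n$th block of $y$ is $4^{-n}s_0(1,v)$. We obtain $y^n$ by replacing this block with $4^{-n}s_0(0,v+1/v)$. Then $\delta_n=\|y^n-y\|=4^{-n}s_0\sqrt{1+v^2}/v$, and the new block has norm $\sqrt{1+v^2}\,\delta_n>\tau\delta_n$.

Let $x_0$ have finite support, and let $n$ lie beyond it. If the $n$th coordinate of $x_k$ is zero, so is that of $g_k$, because $\Gamma'(0)=(1,0)$. As $B_k$ is diagonal with positive entries, \eqref{gal} shows that the same holds for $p_k$. Hence this coordinate stays zero, and $\|r_k\|>\tau\delta_n$ at every iterate.
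\end{proof}

We now show that neither integral condition in Assumption \ref{A2} can be weakened. We assume that $\omega(t)/t\to\infty$ as $t\to0$. This is automatic for a concave $\omega$ whose integral diverges.

\begin{theorem}\label{sharpomega}
Let $\eta,\alpha\in(0,1)$ and $c>0$, and let $\omega(t)/t\to\infty$ as $t\to0$.
\begin{itemize}
\item[(a)] Suppose that $\int_0^1\omega(t)\,dt/t=\infty$. Then there are an injective, continuously differentiable $F$ satisfying \eqref{tcc} on all of $X$, a positive $\sigma$, and a run of Algorithm 3.1 with exact data and exact steps such that every trial is accepted, $\|p_k\|=\Delta_k=\omega_k$, $\|r_k\|\to0$, and
\[
\liminf_{k\to\infty}\|x_k-x^\dagger\|=0,\qquad\limsup_{k\to\infty}\|x_k-x^\dagger\|=\infty .
\]
The same run is obtained with $\sigma=0$.
\item[(b)] If $\omega\le1/2$ and $\int_0^1\omega(t)\,dt/(t\log(1/\omega(t)))=\infty$, then $F$ can be chosen to satisfy \eqref{stcc} on all of $X$ as well.
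\end{itemize}
\end{theorem}
\begin{proof}
We prescribe the iterates and then fit an operator to them. Fix a small $\epsilon>0$. Let $b_0=1$ and $b_{k+1}=q_kb_k$, where $q_k=\epsilon$ in case (a) and $q_k=\epsilon\,\omega(b_k)$ in case (b). In each case the part of the divergent integral over $[b_{k+1},b_k]$ is at most a constant times $\omega(b_k)$. Thus $\sum\omega(b_k)=\infty$. Define positive numbers by
\begin{gather*}
d_k=\tfrac12\omega(b_k),\qquad\zeta_k=2^{-k-1}b_{k+1},\\
a_k^2=b_k^2+b_{k+1}^2+\zeta_k^2,\qquad l_k^2=\omega(a_k)^2-d_k^2-d_{k+1}^2 .
\end{gather*}
Then $\omega(b_k)/\sqrt2\le l_k\le\bar l:=\omega(a_0)$, and $\sum l_k=\infty$.

\emph{The iterates.} Let $X=Y$ be the orthogonal sum of a space with orthonormal basis $f_0,f_1,\dots$ and of planes $E_1,E_2,\dots$. Split the indices into consecutive finite blocks, three for each $j\ge1$, so that the sum of the $l_k$ over each of these three lies in $[j\bar l,(j+1)\bar l]$. The three sums are the side lengths of a possibly degenerate triangle in $E_j$ with a vertex at $0$. Starting from $z_0=0$, let $z_k$ travel around these triangles in turn, with $\|z_{k+1}-z_k\|=l_k$. Then $\{z_k\}$ is unbounded and vanishes infinitely often. Put $x_k=d_kf_k+z_k$ and $p_k=x_{k+1}-x_k$, so that $\|p_k\|=\omega(a_k)$.

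If $\omega(0+)=0$, which we assume for the moment, then $d_k\to0$. Hence $\liminf\|x_k\|=0$ and $\limsup\|x_k\|=\infty$.

\emph{The residuals.} Define $A$ by $Af_k=(b_k/d_k)f_k$ and $A=\varsigma_jI$ on $E_j$. Each plane contains only finitely many nonzero $z_k$, so we can choose $0<\varsigma_j\to0$ with $\|Az_k\|<\zeta_k/2$ for all $k$. Since $b_k/d_k\to0$, the operator $A$ is compact, selfadjoint and injective. Also $a_k^2-\zeta_k^2\le\|Ap_k\|^2<a_k^2$. Hence there is $\lambda_k>0$ such that, with $v_k=-\lambda_kA^{-1}p_k$, the vector $r_k=v_k-Ap_k$ satisfies
\[
\|r_k\|^2=\|Ap_k\|^2+2\lambda_k\|p_k\|^2+\|v_k\|^2=a_k^2 .
\]
In particular $\|v_k\|\le\zeta_k$. Define $u_k$ by $b_{k+1}u_k=r_k-Ax_k=v_k-Ax_{k+1}$. Then $\|u_k+f_{k+1}\|\le2^{-k}$, and so
\begin{equation}\label{bessel}
\Big\|\sum_k\xi_ku_k\Big\|\le3\Big(\sum_k\xi_k^2\Big)^{1/2}\qquad\text{for all }(\xi_k)\in\ell^2 .
\end{equation}

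\emph{The operator.} Let $\chi(s)=\sin^2(\pi s/2)$, so that $|\chi'|\le2$ and $|\chi''|\le5$. Set $y=0$, $x^\dagger=0$ and
\[
F(x)=Ax+\sum_kb_{k+1}\,\chi\big(\ip x{f_k}/d_k\big)\,u_k .
\]
By \eqref{bessel} and $b_k/d_k\to0$, the differentiated series converges uniformly in operator norm. Thus $F$ is continuously differentiable, with $J(x)=(I+Q(x))A$ and
\[
Q(x)w=\sum_kq_k\,\chi'\big(\ip x{f_k}/d_k\big)\ip w{f_k}u_k,\qquad\|Q(x)\|\le6\epsilon .
\]
Let $\bar Q$ be the mean of $Q$ on the segment from $\tilde x$ to $x$. Then $F(x)-F(\tilde x)=(I+\bar Q)A(x-\tilde x)$, and the Taylor remainder is $(\bar Q-Q(x))A(x-\tilde x)$. So $F$ is injective and satisfies \eqref{tcc} with constant $12\epsilon/(1-6\epsilon)$. In case (b), $q_k/d_k=2\epsilon$, so $Q$ has Lipschitz constant $30\epsilon$ and \eqref{stcc} holds with constant $15\epsilon/(1-6\epsilon)$. For small $\epsilon$ these constants are below $\eta$ and $c$.

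By construction $F(0)=0$, $F(x_k)=r_k$, $J(x_k)=A$ and $(A^2+\lambda_kI)p_k=-Ar_k$. Hence $p_k$ is the solution of \eqref{TR} with $\Delta_k=\omega(\|r_k\|)$ whenever $\sigma(a_k)\le\lambda_k$. This holds for $\sigma=0$ and for the positive nondecreasing function $\sigma(t)=\min(\{\lambda_0\}\cup\{\lambda_k:a_k\ge t\})$. Finally, $\ared/\pred\ge1-a_{k+1}^2/a_k^2\ge1-3\epsilon^2\ge\alpha$ for small $\epsilon$.

It remains to treat $\omega(0+)>0$. In both cases we then take $d_k=\omega(0+)/(2k+2)$ and $q_k=\epsilon\min\{1,2d_k\}$. We again have $d_k\le\omega(b_k)/2$, $d_k\downarrow0$, $b_k/d_k\to0$, $q_k\le\epsilon$, $q_k/d_k\le2\epsilon$ and $\sum\omega(b_k)=\infty$. These are the only properties of $d_k$ and $q_k$ used above.
\end{proof}

The run can be restarted at any $x_k$, so divergence occurs from initial guesses arbitrarily close to $x^\dagger$. The regularizing property fails too: for $y^\delta=y$ and $\delta=a_k/\tau$ the method returns $x_k$. A constant $\omega$ corresponds to the standard radius update started at its maximal radius, since all ratios $\ared/\pred$ are close to one. That method can therefore diverge under \eqref{stcc}, even with exact data and an active trust region at every iteration.

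Finally, the positivity of $\sigma$ cannot be omitted from Theorem \ref{noisy}(ii). Let $F$ be the linear map $f_n\mapsto f_n/n$, $n\ge1$, on $\ell^2$. Take $y=0$, $x_0=af_1$ with $a>0$, $\omega(t)=2t$, $\sigma=0$, and $y^\delta=\delta f_n$ with $\delta=3a/n$. For large $n$ the Gauss-Newton step, of norm $\sqrt{10}\,a$, is longer than $\Delta_0=\omega_0$. So the exact step has $\|p_0\|=\omega_0\ge2a$. Since $-x_0$ is feasible, $\|r_1\|\le\delta$. The method stops at $x_1$, and $\|x_1-x^\dagger\|\ge a$ however small $\delta$ is.

\section{Conclusions}
The $q$-condition is not needed for a trust-region method to regularize. Under the tangential cone condition with any $\eta<1$, it can be replaced by a Dini condition on the radius and an arbitrarily small shift. Under the strong cone condition the requirement on the radius is weaker by a logarithmic factor, and a polylogarithmic number of trial steps is attainable. Both conditions on the radius are sharp, and so is the threshold $1/\sqrt{1-\eta^2}$ for $\tau$. We have not decided the borderline case $\eta^2+\tau^{-2}=1$, nor whether Krylov steps can be allowed in setting (B).

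\end{document}
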